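# The Precision of Memorization in Attention-only Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** One attention layer can memorize any number of token sequences in embedding dimension two, given enough heads. We ask how large its weights must then be. For the $T$ binary sequences of a given length and embedding dimension $d$, the answer is $T^{1/d}$ bits, up to polylogarithmic factors and for every $d$. The lower bound holds for random labels, with no restriction on the embeddings or the attention scores. For arbitrary sets of sequences we give a construction with about $T^{2/(d-3)}$ bits. Hence polylogarithmic precision suffices in the worst case exactly when $d$ is at least of order $\log T/\log\log T$. With one MLP layer, logarithmic precision suffices in dimension three.

## 1 INTRODUCTION

Memorization capacity is usually measured against the number of parameters. By that measure attention does well. Dana, Pydi and Chevaleyre (2025) remove the requirement that the context be shorter than the embedding dimension. Their Corollary 1 stores $T$ associations in a one-layer Attention-only Transformer (AoT) of embedding dimension 2, with about $8T$ parameters besides the embeddings.

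Their proof shows that a matrix of attention outputs has full rank and then inverts it, so it gives no bound on the weights. For two-layer MLPs, the size of the weights was studied by Bubeck et al. (2020). We ask the same question for attention: **how large must the weights be when heads are used in place of embedding dimension?**

Counting suggests that there is no cost, since $T$ parameters of a few bits each could hold $T$ labels. In fact the cost is exponential. Our contributions are:

1. We prove that at $B$ bits of precision an AoT stores only about $B^d$ random associations beyond chance, up to factors depending on the dictionary and the context (Theorem 1). More heads do not lift this ceiling.
2. We show that the exponent is exact on binary sequences, for every $d$ (Theorem 2).
3. We memorize arbitrary sets of sequences with $T^{O(1/d)}$ bits, up to logarithms (Theorem 3). This determines the dimension at which polylogarithmic precision becomes possible (Corollary 1).

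The main text states the results and sketches the arguments. Appendix A contains complete proofs.

## 2 FORMALISM

We use the model of Dana et al. The dictionary is $[N]$ and sequences have length $S$, with $N,S\ge2$. Token $a$ at position $s$ is embedded as $x(a,s)=e(a)+pos_s\in\mathbb R^d$. A query $q\in\mathbb R^d$ produces the attention pattern
$$a(q,t)=\mathrm{Softmax}\big(\langle q,x(t_s,s)\rangle,\ s=1{:}S\big).$$
Head $h$ uses the query $q_h=(W_{QK}^h)^Tx(t_S,S)$. The logits are
$$\mathcal T(t)=W_U\Big(x(t_S,S)+\sum_{h=1}^H W_O^hW_V^h\sum_{s=1}^S a(q_h,t)_s\,x(t_s,s)\Big).$$

A **corpus** is a set $D\subseteq[N]^S$ of $T\ge2$ sequences, and a labeling is a map $g:D\to[N]$. The AoT **stores** $t$ if the logit of $g(t)$ exceeds every other logit by at least 1. This holds whenever $g(t)$ receives probability $3/4$. Some margin is needed for the question to make sense, since $W_U$ can be rescaled.

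**Definition 1.** The *gain* of an AoT is
$$\Gamma=\sum_{h=1}^H\max_{a,s}\|W_UW_O^hW_V^h\,x(a,s)\|_\infty .$$
The *precision* $B_d(D)$ is the least integer $B\ge2$ such that every labeling of $D$ is entirely stored by some AoT with embedding dimension $d$ and gain at most $2^B$.

A model of gain $2^B$ adds terms of total size $2^B$ and must get the sum right to within a constant, hence the name. If all weights are at most $2^b$ in absolute value, then $\Gamma\le 2Hd^32^{4b}$. A lower bound on the precision is therefore a lower bound on the length of the weights, unless there are exponentially many heads.

Throughout, $c$, $C$ and the constants in $O(\cdot)$ are absolute.

## 3 THE PRECISION LIMIT OF ATTENTION-ONLY TRANSFORMERS

For an integer $B\ge2$ and a large enough $C$, put
$$A=CN^2S^3B\log(B+S),\qquad \Lambda=C(NS)^3A^d\log(NT).$$

**Theorem 1.** *Label any corpus independently and uniformly at random. With probability at least $1-e^{-\Lambda}$, every AoT with embedding dimension $d$ and gain at most $2^B$ stores at most*
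$$T/N+\sqrt{T\Lambda}$$
*sequences.*

**Remarks 1.**

- The term $T/N$ is what guessing achieves. A constant advantage over guessing requires $T=O(\Lambda)$.
- The number and dimension of the heads do not appear. The embeddings and the matrices $W_{QK}^h$ may depend on the labels and be arbitrarily large.
- The proof does not use that $x(a,s)$ is a sum, so it also covers a normalization placed before the attention.

### 3.1 Sketch of the Proof

On a given sequence, all heads draw their patterns from one family, indexed by $q\in\mathbb R^d$. This family is close to piecewise polynomial, with few pieces, even where the attention is nearly hard.

**Lemma 1.** *Fix the embeddings and let $m=B+4$. There is a partition of $\mathbb R^d$ into at most $(A/(m+1))^d$ cells with the following property. Each cell $c$ has a point $q_c$ and vectors $\varphi_{c,\alpha}(t)\in\mathbb R^S$ such that, for all $q\in c$ and all $t$,*
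$$\Big\|a(q,t)-\sum_{|\alpha|\le m}(q-q_c)^\alpha\varphi_{c,\alpha}(t)\Big\|_1<2^{-B-1}.$$

All heads whose queries lie in one cell can thus be merged into at most $(m+1)^d$ terms. The merged model has a number of parameters independent of $H$, and we count its predictions.

**Remark 2.** Dana et al. point to the singular value decomposition of the attention matrix as the obstacle to effective bounds. By Lemma 1, this $Hd\times T$ matrix is entrywise within $2^{-B}\max\|x(a,s)\|_\infty$ of a matrix of rank at most $dNA^d$. For fixed $N$, $S$ and $d$, its $j$-th normalized singular value is therefore at most $\exp(-j^{1/d-o(1)})$, even when its rank is full.

## 4 MEMORIZATION WITH CONTROLLED WEIGHTS

Let $D_n$ be the set of $T=2^n$ sequences of length $n+1$ over the dictionary $\{0,1\}$ that end in 1.

**Theorem 2.** *For all $n,d\ge1$,*
$$c\,\frac{T^{1/d}}{\log^8T}\ \le\ B_d(D_n)\ \le\ C\,T^{1/d}\log^3T .$$
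*The upper bound uses $T+1$ heads of dimension 1.*

In embedding dimension 2, the gain needed to store $T$ associations is thus $\exp(T^{1/2+o(1)})$ on this corpus. The next result covers every corpus.

**Theorem 3.** *For $d\ge5$ and every corpus,*
$$B_d(D)\le C\,T^{2/(d-3)}\log^5(NST).$$
*The construction uses $T+1$ heads of dimension 2.*

**Corollary 1.** *Let $d=d(T)$. The largest value of $B_d(D)$, over corpora with $|D|,N,S\le T$, is bounded by a power of $\log T$ if and only if $d=\Omega(\log T/\log\log T)$.*

**Remark 3.** Write $B$ for the upper bound in either theorem. In both constructions every weight is at most $2^{O(B)}$ and the margin is at least 2. The logits are $2^{O(B)}$-Lipschitz in the nonzero weights. All weights can therefore be rounded to $O(B)$ bits while keeping margin 1.

### 4.1 Sketch of the Proofs

A head with a one-dimensional value computes a *feature* $h\in\mathbb R^D$. Full rank says that no nonzero vector is orthogonal to all features. We need a quantitative version.

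**Lemma 2.** *Let $\mathcal F\subset\mathbb R^D$ be compact. Suppose that for every $\omega$ with $\|\omega\|_1=1$, some $h\in\mathcal F$ has $|\langle\omega,h\rangle|\ge\sigma$. Then every vector in $[-1,1]^D$ is a combination of $T+1$ elements of $\mathcal F$, with coefficients of total absolute value at most $1/\sigma$.*

The correlation $\langle\omega,h\rangle$ is analytic in the query. It is enough to find one Taylor coefficient of low order that is not too small.

**Lemma 3.** *Let $F$ be holomorphic, with $|F|\le1$, on the closed polydisc of radius $r\le1$ in $\mathbb C^k$. Suppose that some Taylor coefficient of total order at most $Q$ has modulus at least $2^{-Q}$, where $Q\ge2$. Put $m=\lceil CQ\log(Q/r)\rceil$. Then $|F|\ge2^{-m}$ at some point of $[2^{-m}r/2,\ r/2]^k$.*

*1. Binary sequences.* We split the positions among the $d$ axes and place them at powers of two. Each subset of positions then has its own monomial in $e^{q_1},\dots,e^{q_d}$, of degree about $dT^{1/d}$ at most. The corresponding Taylor coefficients form a triangular system whose inverse we can bound.

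*2. Arbitrary corpora.* There are now too many subsets to give each its own monomial, so we use random embeddings. At imaginary queries they produce pairwise independent phases, and $O(T^2)$ such queries detect every $\omega$. These queries fit in a box of side about $T^{2/(d-3)}$, and that side determines the cost of returning to real queries.

## 5 MLP MEMORIZATION

Dana et al. compare the AoT experimentally with a model made of one head followed by one GELU layer. A standard hashing argument shows that this model pays no such price.

**Proposition 1.** *With $d=3$ and MLP width $T$, this model stores every labeling of every corpus, with all weights at most $(NST)^C$.*

On $D_n$ both architectures succeed in dimension 3 with $O(T)$ parameters. At that size the MLP uses weights of $O(\log T)$ bits, while the AoT needs $T^{1/3+o(1)}$ bits.

## 6 RELATED WORK

**Head counts.** Mahdavi et al. (2024) and Dana et al. (2025) bound the number of examples stored per head by rank arguments. Rajaraman et al. (2026) and Viswanathan et al. (2026) count the heads needed to compute a Boolean function when the embedding dimension may be chosen freely. We fix the dimension and leave the heads free.

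**Lower bounds involving precision.** Sanford et al. (2023, 2024) use communication complexity to bound the product of head count, dimension and precision in terms of the context length. With $T$ heads and context length $\log_2T+1$, such bounds do not constrain the precision. Amsel et al. (2025) show that low-rank heads are a poor substitute for a full-rank head, on a retrieval task with continuous inputs. We know of no earlier superpolynomial lower bound on the weights of a memorizing AoT that allows any polynomial number of heads.

**Deep models.** Vardi et al. (2022) and Kim et al. (2023) memorize with about $\sqrt T$ parameters. Long weights are forced there by counting, whereas here they are forced although the parameters outnumber the labels.

**Techniques.** Spectral decay of the form $\exp(-j^{1/d})$ is familiar for smooth kernels (Belkin, 2018). Alman and Song (2023) approximate attention by polynomials when the scores are bounded; Lemma 1 needs no such bound. In Theorem 3, the halving argument follows the partial identification method of Wigderson and Yehudayoff (2016), and the normalization is a variant of those of Tyler (1987) and Forster (2002).

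## 7 CONCLUSION

Heads can replace embedding dimension only at the price of weights exponential in $T^{1/d}$, up to logarithms in the exponent. This exponent is exact on binary sequences. For the worst corpus we have only placed it between $1/d$ and $2/(d-3)$. Our lower bound is informative only when $T$ exceeds $(NS)^{Cd}$, so it does not explain the bigram experiments of Dana et al. We also do not know whether polynomial weights suffice for every corpus when $d$ is unrestricted.

## A PROOFS

### A.1 Lemma 1

Call a pair $i=(a,s)$ a *letter*, write $x_i=x(a,s)$, and view a sequence as a set of $S$ letters. Put $\gamma=1/(8S)$ and $b_l=(1+\gamma)^l-1$. Let $\ell$ be the least integer with $b_\ell\ge B+S+2$, so that $\ell=O(S\log(B+S))$.

Two queries belong to the same cell if they satisfy the same inequalities among
$$\langle q,x_j-x_i\rangle\ge b_l\qquad(i,j\text{ letters},\ 0\le l\le\ell).$$
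There are $M=(NS)^2(\ell+1)$ inequalities, hence at most $\sum_{k\le d}\binom Mk\le(M+1)^d$ cells. Moreover $(M+1)(m+1)\le A$.

Fix a cell $c$, a point $q_c\in c$, and an ordering of the letters by decreasing score at $q_c$. Given $t$, let $j$ be its first letter in this ordering. For $i\in t$, the gap $\Delta_i(q)=\langle q,x_j-x_i\rangle$ is nonnegative throughout $c$.

Discard the letters with $\Delta_i\ge b_\ell$. This condition is constant on $c$, and $j$ is kept. Discarding and renormalizing changes the pattern by at most $2Se^{-B-S-2}<2^{-B}/8$ in $\ell_1$.

Set $w_{ij}=e^{-\Delta_i(q_c)}$ if $i$ is kept, and $w_{ij}=0$ otherwise. The truncated pattern at $q_c+\delta$ is
$$\left(\frac{w_{ij}\,e^{\langle\delta,x_i-x_j\rangle}}{\sum_{k\in t}w_{kj}\,e^{\langle\delta,x_k-x_j\rangle}}\right)_{i\in t}.\tag{1}$$
Let $\varphi_{c,\alpha}(t)$ be its Taylor coefficients at $\delta=0$.

Take $q\in c$ and $\delta=\lambda(q-q_c)$, with $\lambda$ complex and $|\lambda|\le2$. For a kept letter, $\Delta_i(q)$ and $\Delta_i(q_c)$ lie in the same interval $[b_l,b_{l+1})$. They therefore differ by at most $\gamma u$, where $u=1+\Delta_i(q_c)$. So the numerator in (1) differs from its value at $\lambda=0$ by at most
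$$e^{1-u}(e^{2\gamma u}-1)\le2\gamma\,ue^{1-u/2}\le4\gamma .$$
These changes total at most $1/2$, and the denominator at $\lambda=0$ is at least 1. Hence (1) is holomorphic on $|\lambda|\le2$, with $\ell_1$ norm at most 3.

By Cauchy's estimate, the Taylor polynomial of degree $m$ has error at most $3\cdot2^{-m}=\frac3{16}2^{-B}$ at $\lambda=1$. The two errors sum to less than $2^{-B-1}$. ∎

### A.2 Theorem 1

We may assume $A^d\le T$, since otherwise $\Lambda\ge T$. We use Warren's bound (Warren, 1968; Goldberg and Jerrum, 1995): $M$ real polynomials of degree at most $\Delta$ in $P$ variables take at most $(8e\Delta M)^P$ sign vectors in $\{-,0,+\}^M$.

Replace every attention pattern by its approximation from Lemma 1. Each logit moves by less than $1/2$, so $g(t)$ remains the unique maximizer on every stored sequence. A head's query depends only on $t_S$. Collecting heads, the new logit of $y$ takes the form
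$$\beta_{y,t_S}+\sum_c\sum_{|\alpha|\le m}\sum_{i\in t}\theta_{y,t_S,c,\alpha,i}\ \varphi_{c,\alpha}(t)_i.\tag{2}$$

Let $K$ be the bound on the number of cells, so that $K(m+1)^d\le A^d$. Repeat cells if necessary to have exactly $K$. Fix the orderings of the letters in all cells, which can be done in at most $((NS)!)^K$ ways. Regard $\beta$, $\theta$, the vectors $x_i$ and the numbers $w_{ij}$ of each cell as free real variables. There are at most $4(NS)^3A^d$ of them.

By (1), $\varphi_{c,\alpha}(t)_i$ is a polynomial of degree at most $2m+1$ in these variables, divided by $(\sum_{k\in t}w_{kj})^{m+1}$. These denominators are positive for an actual AoT. After clearing them, each difference of two logits in (2) is a polynomial of degree at most $(K+1)(m+1)\le2A^d$.

There are at most $TN^2$ such differences, and their signs determine the predictions, with ties broken by a fixed rule. The number of possible prediction maps $D\to[N]$ is thus at most
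$$((NS)!)^K\,(16eA^dTN^2)^{4(NS)^3A^d}\le e^\Lambda .$$
By Hoeffding's inequality, a fixed map agrees with more than $T/N+\sqrt{T\Lambda}$ random labels with probability at most $e^{-2\Lambda}$. A union bound concludes. ∎

### A.3 Lemmas 2 and 3

*Lemma 2.* The convex hull of $\mathcal F\cup-\mathcal F$ is compact, and its support function is at least $\sigma\|\cdot\|_1$. It therefore contains $[-\sigma,\sigma]^D$. Apply Carathéodory's theorem. ∎

*Lemma 3.* Let $F_m$ be the Taylor polynomial of total degree $m$. Cauchy's estimates on complex lines give two facts on the polydisc of radius $r/2$: we have $|F-F_m|\le2^{-m}$, and $F$ is $(2/r)$-Lipschitz for the sup norm. If the conclusion fails, then $|F_m|\le3\cdot2^{-m}$ on $[0,r/2]^k$.

By Markov's inequality for polynomials, each partial derivative multiplies the supremum on this box by at most $4m^2/r$. Every coefficient of order at most $Q$ is then at most $3\cdot2^{-m}(4m^2/r)^Q$. For large $C$ this is less than $2^{-Q}$, a contradiction. ∎

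### A.4 Theorem 2

**Lower bound.** Let $B=B_d(D_n)$. Theorem 1 with $N=2$ and $S=n+1$ forces $\Lambda\ge T/4$. We may assume $B\le T$, so that $\log(B+S)=O(n)$. Then $T\le Cn^4(Cn^4B)^d$, which gives $B\ge cT^{1/d}/n^8$.

**The embedding.** For the upper bound we may assume $d\le n$, leaving any further coordinates unused. Let $u_1,\dots,u_d$ be the standard basis. Split the first $n$ positions into $d$ groups of size at most $\lceil n/d\rceil$. Assign to the positions of group $i$ the vectors $p_s=u_i,2u_i,4u_i,\dots$

The sums $p(J)=\sum_{s\in J}p_s$, for $J\subseteq[n]$, are distinct. Their $\ell_1$ norms $|p(J)|$ are at most $K:=2nT^{1/d}$. Set
$$e(1)=0,\qquad e(0)=u_1,\qquad pos_s=u_1+p_s\ \ (s\le n),\qquad pos_{n+1}=u_1 .$$
The last embedded vector is $u_1$, so a rank-one $W_{QK}$ produces any query $q$.

Write $z_i=e^{q_i}$. For $\tau\in[0,1]^n$ define
$$Z_\tau(z)=1+\sum_{s\le n}z^{p_s}\big(z_1+\tau_s(1-z_1)\big).$$
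Identifying $t$ with its first $n$ tokens, the softmax denominator is $z_1Z_t(z)$. A head whose value is the sum of the coordinates therefore computes
$$h_t(z)=1+\mathcal E\log Z_t(z),\qquad \mathcal E=\sum_iz_i\partial_i .$$
On the polydisc of radius $r=1/(2n)$ we have $|Z_\tau-1|\le1/2$ and $|\mathcal EZ_t|\le1/2$. Hence $|h_t|\le2$ there.

**A large Taylor coefficient.** Let $\|\omega\|_1=1$ and $F=\sum_t\omega_th_t$. Let $\varepsilon$ be the largest modulus of a Taylor coefficient of $F$ of order at most $K$. We show that $\varepsilon\ge2^{-O(nK)}$.

Expand $\log Z_t$ as a multilinear polynomial in $t\in\{0,1\}^n$. For $J\ne\emptyset$, the coefficient of $\prod_{s\in J}t_s$ is an iterated difference. It equals the integral of the mixed derivative in $(\tau_s)_{s\in J}$, with $\tau=0$ outside $J$. This integral is $(-1)^{|J|-1}(|J|-1)!\,z^{p(J)}\psi_J(z)$, where
$$\psi_J(z)=(1-z_1)^{|J|}\int_{[0,1]^J}Z_\tau(z)^{-|J|}\,d\tau .$$
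We have $\psi_J(0)=1$, and $|\psi_J|\le3^n$ on the polydisc.

Put $M_J=\sum_t\omega_t\prod_{s\in J}t_s$. Then
$$\sum_t\omega_t\log Z_t-M_\emptyset\log Z_0=\sum_{J\ne\emptyset}c_J\,z^{p(J)}\psi_J(z),\qquad |c_J|\ge|M_J|.\tag{3}$$
Now $|M_\emptyset|=|F(0)|\le\varepsilon$ and $|\log Z_0|\le1$, and $\mathcal E$ multiplies $z^\nu$ by $|\nu|$. So for $0<|\nu|\le K$, the coefficient of $z^\nu$ on the left of (3) has modulus at most $2\varepsilon r^{-|\nu|}$.

Comparing coefficients at $\nu=p(J)$, and using Cauchy's estimate for $\psi_I$, we get
$$|c_J|\le2\varepsilon r^{-|p(J)|}+3^n\sum_I|c_I|\,r^{-|p(J)-p(I)|}.$$
The sum runs over nonempty $I\ne J$ with $p(I)\le p(J)$ coordinatewise. Since $p$ is injective, each such $I$ has $|p(J)-p(I)|=k$ for some $k\ge1$, and at most $d^k$ of them share a given $k$.

Let $R=4d\,3^n/r$, so that $3^n\sum_{k\ge1}(d/(rR))^k\le1/2$. Induction on $|p(J)|$ gives $|c_J|\le4\varepsilon R^{|p(J)|}$. By Möbius inversion, $|\omega_t|\le\sum_J|M_J|$. Hence $1\le4T^2R^K\varepsilon$, and the claim follows because $\log R=O(n)$.

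**The Transformer.** Apply Lemma 3 to $F/2$ with $Q=O(nK)$. It gives a real query with entries $O(m)$ at which $|F|\ge2^{-m}$, where $m=O(n^2K)=O(n^3T^{1/d})$.

By Lemma 2, $T+1$ such heads can add any prescribed values $\pm3$ to the first residual coordinate, with gain $2^{O(m)}$. That coordinate becomes $4$ or $-2$. Taking it and its negative as the two logits stores the labeling. ∎

### A.5 Theorem 3

Let $n=\lfloor\log_2T\rfloor+1$ and $k=\min(d-3,2n)\ge2$. We use $k+3$ coordinates. Note that $T^{2/k}\le2T^{2/(d-3)}$. Let $D_b$ be the set of sequences in $D$ ending in $b$, and let $T_b=|D_b|$. We consider only nonempty classes.

**Step 1: a few positions detect $\omega$.** We claim that for every nonzero $\omega\in\mathbb C^{D_b}$ there are $t^*\in D_b$ and $J\subseteq[S-1]$, with $1\le|J|\le n$, such that
$$\Big|\sum_{t:\ t_J=t^*_J}\omega_t\Big|\ge(2T)^{-n}\|\omega\|_\infty.\tag{4}$$

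Start with $J=\{1\}$ and the class of sequences that agree on $J$ with a sequence of largest $|\omega_t|$. At each stage, let $t$ have the largest $|\omega_t|$ in the current class. Stop if the sum over the class has modulus at least $|\omega_t|/2$.

Otherwise the class contains some $t'\ne t$ with $|\omega_{t'}|\ge|\omega_t|/(2T)$. Add to $J$ a position where $t$ and $t'$ differ, and pass to the smaller of their two new classes. This at least halves the class, and divides its largest weight by at most $2T$. The process stops within $n-1$ steps, which proves (4).

**Step 2: a polynomial that is rarely small.** Let $j_0=3n^3$. In variables $\kappa_a$ for $a\in[N]$ and $\rho_s$ for $s<S$, define
$$v_t=\sum_{j=1}^{j_0}\Big(\sum_{s<S}\rho_s\kappa_{t_s}\Big)^j .$$
List the distinct tokens of $t^*$ on $J$ as $a_1,\dots,a_l$, and write $t^*_s=a_{i(s)}$. Put $m_s=n^2+1+i(s)$ for $s\in J$, so that $\sum_s m_s\le j_0$. The coefficient of $\prod_{s\in J}\rho_s^{m_s}$ in $v_t$ is a multinomial coefficient times $\prod_{s\in J}\kappa_{t_s}^{m_s}$.

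This last monomial equals that of $t^*$ only if $t_J=t^*_J$. Indeed, divide the exponent of $\kappa_a$ by $n^2+1$. The quotient is the number of positions of $J$ carrying $a$, and the remainder is the sum of $i(s)$ over those positions. If these data match those of $t^*$, then $a_l$ must occupy exactly the positions with $i(s)=l$. The same then holds for $a_{l-1}$, and so on.

Thus $\sum_t\omega_tv_t$ has a coefficient of order at most $2j_0$ whose modulus is at least the right side of (4).

Mahler's inequality (Mahler, 1962) states the following. If $P$ has degree at most $j_0$ in each variable, then its coefficient of exponent $\mu$ has modulus at most $\prod_i\binom{j_0}{\mu_i}\exp(\mathbb E\log|P|)$. Here the variables are independent and uniform on the unit circle.

In our case the product is at most $j_0^{2j_0}$. Also $|v_t|\le j_0S^{j_0}$. So for some $L=O(\log^4(ST))$, the random vector $v=(v_t)_{t\in D_b}$ satisfies
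$$\log(1+\|v\|_2^2)\le L,\qquad \mathbb E\log|\omega^*v|^2\ge-L\quad\text{whenever }\|\omega\|_2=1.\tag{5}$$

**Step 3: normalization.** For positive definite Hermitian $P$, let
$$\Psi(P)=\mathbb E\log(1+v^*Pv)-\frac{\log\det P}{2T_b}.$$
By (5), applied to a top eigenvector, $\Psi(P)\ge\frac12\log\|P\|-L$. Also $\Psi(I)\le L$. On the set $\{\Psi\le L\}$ we therefore have $\|P\|\le e^{4L}$ and $\det P\ge e^{-2T_bL}$. This set is compact, so $\Psi$ has a minimizer $P$ in it.

Put $w=P^{1/2}v/\sqrt{1+v^*Pv}$. Then $\|w\|_2\le1$, and the vanishing of the gradient of $\Psi$ reads
$$\mathbb E\,ww^*=I/(2T_b).$$

**Step 4: choosing the embedding.** Let $K=\lceil(32T^2)^{1/k}\rceil$, and let $\Xi$ be the set of vectors in $[K]^k$ whose entries have greatest common divisor 1. The sum of $p^{-2}$ over primes is below $1/2$, so $|\Xi|\ge K^k/2\ge16T^2$. No two elements of $\Xi$ are parallel.

Draw vectors $y_a$ and $p_s$ independently and uniformly from $[0,1]^k$. For $\xi\in\Xi$, let $v(\xi)$ and $w(\xi)$ be the values of $v$ and $w$ at
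$$\kappa_a=e^{2\pi i\langle\xi,y_a\rangle},\qquad\rho_s=e^{2\pi i\langle\xi,p_s\rangle}.$$
These evaluation points are uniform on the torus and pairwise independent. Hence
$$\mathbb E\sum_b16T_b^2\,\Big\|\frac1{|\Xi|}\sum_\xi w(\xi)w(\xi)^*-\frac I{2T_b}\Big\|_F^2\le\frac{16T^2}{|\Xi|}\le1,$$
where each term uses the vector $w$ of its own class. Fix $y$ and $p$ for which the sum is at most 1. In every class, the average of $ww^*$ is then at least $I/(4T_b)$. So the average of $vv^*$ is at least $P^{-1}/(4T_b)\succeq e^{-4L}I/(4T)$.

For $q\in\mathbb C^k$ write $G_t(q)=\sum_{s<S}e^{\langle q,\,y_{t_s}+p_s\rangle}$. Let $\omega\in\mathbb R^D$ have $\|\omega\|_1=1$, and choose a class $D_b$ containing an entry with $|\omega_t|\ge1/T$. The previous bound gives $\xi\in\Xi$ and $1\le j\le j_0$ such that
$$f(\lambda)=\sum_{t\in D_b}\omega_tG_t(\lambda\xi)^j\qquad\text{satisfies}\qquad|f(2\pi i)|\ge e^{-O(L)}.$$

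**Step 5: returning to real queries.** The function $f$ is entire, and $|f|\le(Se^{8\pi kK})^{j_0}$ on $|\lambda|=4\pi$. By Cauchy's estimate, the Taylor terms beyond some order $O(L+j_0kK)$ contribute at most $|f(2\pi i)|/2$ at $2\pi i$. So one of the earlier coefficients has modulus at least $e^{-O(L+j_0kK)}$.

Up to sign, $f(\lambda)$ is the coefficient of $u^j$ in
$$F(u,\lambda)=\sum_{t\in D_b}\omega_t\frac{uG_t(\lambda\xi)}{1+uG_t(\lambda\xi)}.$$
On the bidisc of radius $r=1/(8SkK)$ we have $|uG_t|\le1/4$, and so $|F|\le1$. Apply Lemma 3 with $Q=O(L+j_0kK)$. It gives real $u,\lambda\in[2^{-m}r/2,\ r/2]$ with
$$|F(u,\lambda)|\ge2^{-m},\qquad m=O\big(T^{2/k}\log^5(ST)\big).\tag{6}$$

**Step 6: the Transformer.** Set
$$e(a)=(0,a,a^2,y_a),\qquad pos_s=(0,0,0,p_s)\ \ (s<S),\qquad pos_S=(1,0,0,0).$$
Every head reads the first coordinate, so its feature is the attention it pays to the last position. Consider the query
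$$\big(-\log u-\lambda\langle\xi,y_b\rangle+(m+2)(t_S-b)^2,\ 0,\ 0,\ \lambda\xi\big).$$
It is a linear function of $x(t_S,S)$, of rank at most 2. Its feature equals $1/(1+uG_t(\lambda\xi))$ on $D_b$, and is within $e^{-m-2}$ of 1 elsewhere. The query $(m+2+\log S,0,0,0)$ has a feature within $e^{-m-2}$ of 1 everywhere.

By (6), the difference of these two features has correlation at least $2^{-m-1}$ with $\omega$ in absolute value. So one of them has correlation at least $2^{-m-2}$.

Both belong to the compact family of heads whose $W_{QK}$ has rank at most 2 and entries $O(mN^2)$. By Lemma 2, $T+1$ such heads can add $g(t)-t_S$ to the second residual coordinate, with coefficients of total size at most $N2^{m+2}$.

The first two coordinates are now $(1,g(t))$. Let the logit of $y$ be $4y\,g(t)-2y^2$, which is linear in them. The margin is 2 and the gain is $2^{O(m+\log N)}$. ∎

### A.6 Other results and proofs

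*Corollary 1.* If $d=\Omega(\log T/\log\log T)$, then $T^{2/(d-3)}$ is polylogarithmic and Theorem 3 applies. Conversely, apply Theorem 2 with $n=\lfloor\log_2T\rfloor$. A polylogarithmic precision forces $T^{1/d}\le(\log T)^{O(1)}$, which is the stated condition. ∎

*Proposition 1.* Let $Z_t=\sum_{s\le S}\rho_s\kappa_{t_s}$. For $t\ne t'$, the difference $Z_t-Z_{t'}$ is a nonzero quadratic polynomial. By the Schwartz–Zippel lemma and a union bound, there are integers $\rho_s,\kappa_a\in[T^2]$ for which all $Z_t$, $t\in D$, are distinct.

Take $x(a,s)=(\mathbb 1_{s=S},\ \log\kappa_a+\log\rho_s,\ a)$ and the query $(0,1,0)$. Let the head add its attention on the last position to the third coordinate. That coordinate becomes $t_S+\rho_S\kappa_{t_S}/Z_t$, and these $T$ numbers are $(ST^4)^{-2}$-separated.

The first coordinate equals 1 and serves as a bias. By piecewise linear interpolation, $T$ ReLU units with polynomially bounded weights turn the third coordinate into $g(t)$. Since $|\mathrm{GELU}(\lambda z)/\lambda-\max(z,0)|\le1/\lambda$, GELU units with polynomially large $\lambda$ do the same to within $1/4$. The unembedding of Step 6, applied to the first and third coordinates, then has margin at least 1. ∎
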